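# Beyond Optional Stopping: The Power Envelope of Sequential Data Splitting for Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** PRADAS (Guo, Lin and Liu, 2026) chooses the data split behind a mirror statistic by optimal stopping. We determine how far adaptive splitting can be pushed in the many normal-means model, with independent features and the mirror that negates the second half. Null symmetry survives a wider class of *sequential splits*, which may consult the second half up to its sign and may divide a vector observation into orthogonal components. Consider a spike-and-slab prior whose slab is an exponential tilt of a spherically symmetric measure. At every FDR level, we find the largest power that a sequential split can reach as the number of features grows. One explicit split, which depends on the prior only through the tilt, attains this envelope as the sample size grows. For scalar means and symmetric slabs, it gives each observation to the half whose sum is smaller in absolute value. For strong signals of unknown sign, in fixed dimension and large samples, its wrong-sign exponent is $8/9$ of the exponent of the unsplit test, and no sequential split does better. The best constant for stopping rules is $1/2+1/(2K+2)$ when the size of a scalar mean is known within a factor $K$. It is $1/2$ when the direction of a vector mean is unknown.

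**Keywords:** data-splitting, mirror statistic, power envelope, optimal stopping, co-adapted coupling

## 1 Introduction

A multiple testing procedure selects a set $\widehat S$ out of $p$ features, of which an unknown subset $S_0$ is null. It should find as many non-null features as it can while keeping the false discovery rate (Benjamini and Hochberg, 1995),
$$\mathrm{FDR}=\mathbb E\left[\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1}\right],$$
below a level $q\in(0,1)$. This paper asks how much power is available when the guarantee is obtained by splitting the data.

### 1.1 Mirror statistics and data-splitting

A mirror statistic $M_j$ is symmetric about zero under the null and tends to be large and positive otherwise. The SeqStep+ rule of Barber and Candès (2015) selects $\{j:M_j>\hat u\}$, where
$$\hat u=\min\left\{u\ge0:\frac{1+\#\{j:M_j<-u\}}{\#\{j:M_j>u\}\vee1}\le q\right\},\qquad\min\emptyset=\infty.\tag{1}$$
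Dai et al. (2023) obtain the symmetry by splitting the sample and comparing the signs of two estimates.

A signal with $M_j\le0$ is lost at every threshold. Ke et al. (2024) quantified this loss for orthogonal designs and signals of size $\sqrt{2r\log p}$. The knockoff filter with the signed maximum statistic misses a fraction at least $p^{-r/2+o(1)}$ of the signals, whatever the level. The balanced split has the same floor.

### 1.2 Choosing the split from the data

Guo et al. (2026) derive the Bayes-optimal mirror statistic for a given split, in the spirit of Spector and Fithian (2022). They then let the first half grow until a stopping time, which gives their adaptive mirror statistics (ADMS). Their rule ADMS–Snell maximizes an expected reward over all stopping times. They do not quantify its gain over a fixed split, or ask whether stopping is the best way to adapt.

Gui et al. (2026) use optimal stopping for family-wise error control. They also point out that the optimality of ADMS–Snell concerns its reward and not the power at a given FDR level. Chakraborty et al. (2026) compare splitting with other masking methods in a multivariate normal-means problem.

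We borrow several ideas. Adapting to masked data without breaking null symmetry is the principle of Lei and Fithian (2018). Stepwise monotone couplings are known to be optimal among causal couplings of monotone Markov chains and of scalar diffusions (Rüschendorf, 1985; Bion-Nadal and Talay, 2019; Backhoff-Veraguas et al., 2022). Lemma A.2 is that argument, applied with the opposite monotonicity to Bessel processes. Coupling by state-dependent reflections goes back to Lindvall and Rogers (1986). In one dimension our split resembles the index rules for thresholding bandits (Locatelli et al., 2016), which Ouhamma et al. (2021) observed to beat the best fixed allocation.

### 1.3 Our contribution

The results concern independent normal means and mirrors that negate the second half.

- *A wider class of valid splits.* Sequential splits contain the stopping rules of PRADAS and control the FDR in finite samples (Proposition 2.1).
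- *The exact power envelope.* For tilted spherical slabs, we bound the large-$p$ power of every sequential split at every level $q$. A single *bisector split* attains the bound as the sample size grows, for all levels and all such priors with a given tilt (Theorem 3.1). For signals of unknown sign we obtain the least wrong-sign probability in closed form (Theorem 3.2). It lowers the floor $p^{-r/2}$ to $p^{-8r/9}$.
- *The limits of stopping.* For every symmetric scalar slab and all large sample sizes, the bisector split strictly beats ADMS–Snell on the default reward of ADMS–Snell (Proposition 4.1). We also find the exact exponent that stopping can reach with partial prior knowledge (Theorem 4.1 and Proposition 4.2).

Say that a method has *efficiency* $c$ if a signal $\theta$ receives a non-positive statistic with probability $\exp\{-(c+o(1))\|\theta\|^2/2\}$, as $\|\theta\|$ and the sample size grow. A fixed-level test on the unsplit data misses with efficiency one. In fixed dimension $d$, the best worst-case efficiencies are as follows.

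| Class of splits | $d=1$, sign unknown, size known within a factor $K$ | $d\ge2$, direction unknown |
|---|---|---|
| Balanced split | $1/2$ | $1/2$ |
| Stopping rules | $\frac12+\frac1{2(K+1)}\le\frac34$ | $1/2$ |
| Sequential, whole observations | $8/9$ | $1/2$ |
| Sequential | $8/9$ | $8/9$ |

### 1.4 Notation and outline

We use the model of Guo et al. (2026, Section 5.1), in which each feature has $n$ independent $N(\mu,I_d)$ observations. Dividing by $\sqrt n$, writing $\theta=\sqrt n\,\mu$ and dropping the feature index, we observe
$$y_1,\dots,y_n\overset{iid}{\sim}N(\theta/n,\ I_d/n).$$
Put $X_i=y_1+\dots+y_i$ and $X=X_n$, so that $X\sim N(\theta,I_d)$. A feature is null if $\theta=0$. The law of the data is $\mathbb P_\theta$, and $\bar\Phi$ is the standard normal upper tail.

Section 2 defines the splits, Section 3 gives the power envelope, and Section 4 bounds the stopping rules. Proofs are in Appendix A.

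## 2 Sequential Data Splitting

### 2.1 A general class of splits

**Definition 2.1.** A *sequential split* chooses an orthogonal projection $\Pi_i$ on $\mathbb R^d$ before reading $y_i$. It sends $(I-\Pi_i)y_i$ to the first half and $\Pi_iy_i$ to the second half. The projection is a measurable function of an independent seed $U$ and of the earlier pieces of both halves. This function is unchanged when all pieces of the second half are negated.

The *mirror data* are $\tilde y_i=(I-2\Pi_i)y_i$, with partial sums $\tilde X_i$ and total $\tilde X$. A *mirror statistic* is any measurable $M$ satisfying $M(U,\tilde y)=-M(U,y)$.

**Example 2.1.** A *row split* has $\Pi_i\in\{0,I\}$ and so assigns whole observations. A *stopping split* sends all observations up to a stopping time to the first half and the rest to the second. Every ADMS with the sign-flip summary of Guo et al. (2026, Example 2.1) is a mirror statistic for a stopping split. This holds for any guess, ranking score, grid of ratios and stopping rule.

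In statements about the selection rule (1), each feature uses its own data and its own independent seed, as ADMS–Snell does under an i.i.d. prior. In the lower bounds for a single feature, $U$ may also contain the data of the other features.

**Proposition 2.1 (FDR control).** *For any sequential splits and mirror statistics, rule (1) has $\mathrm{FDR}\le q$. Normality is not needed. It suffices that the features are independent and that each null feature has independent, spherically symmetric observations. For row splits, symmetry about zero can replace spherical symmetry.*

### 2.2 The bisector split

Fix a *head start* $h\in\mathbb R^d$. Write $\operatorname{dir}(a)=a/\|a\|$, and let $\operatorname{dir}(0)$ be a fixed unit vector.

**Algorithm 1 (Bisector split).** Start from $X_0=\tilde X_0=0$. For $i=1,\dots,n$:

1. Set $e=\operatorname{dir}(h+X_{i-1})$ and $\tilde e=\operatorname{dir}(h+\tilde X_{i-1})$.
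2. Let $\Pi_i$ project onto the span of $e+\tilde e$, so that $\Pi_i=0$ if $\tilde e=-e$.
3. Set $X_i=X_{i-1}+y_i$ and $\tilde X_i=\tilde X_{i-1}+(I-2\Pi_i)y_i$.

Negating the second half exchanges $e$ and $\tilde e$, so this is a sequential split. For any split, write
$$x=\|h+X\|,\qquad\tilde x=\|h+\tilde X\|,\qquad x_{\max}=x\vee\tilde x,\qquad x_{\min}=x\wedge\tilde x.$$
A simple mirror statistic is
$$M^\circ=\operatorname{sgn}(x-\tilde x)\,x_{\max}.\tag{2}$$

**Example 2.2 (Scalar means).** Let $d=1$, and let $A$ and $B$ be the current sums of the two halves. Then $(h+X_i)(h+\tilde X_i)=(h+A)^2-B^2$. So the next observation goes to the first half if $|h+A|<|B|$, and to the second if $|h+A|>|B|$. This is a row split. For $h=0$, statistic (2) is the sign-sum statistic $\operatorname{sgn}(AB)(|A|+|B|)$.

Algorithm 1 makes every outward step of $h+X_i$ an inward step of $h+\tilde X_i$. To describe its limit, let $W$ be a scalar Brownian motion and solve
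$$\mathrm dQ=2\sqrt Q\,\mathrm dW+d\,\mathrm dt,\qquad\mathrm d\tilde Q=-2\sqrt{\tilde Q}\,\mathrm dW+d\,\mathrm dt,\qquad Q(0)=\tilde Q(0)=\|h\|^2.\tag{3}$$
Put $R=Q(1)^{1/2}$ and $\tilde R=\tilde Q(1)^{1/2}$, and denote their maximum and minimum by $R_{\max}$ and $R_{\min}$. Under the null, the four variables $x,\tilde x,R,\tilde R$ have the same marginal law. A split controls only the dependence between $x$ and $\tilde x$.

**Theorem 2.1 (Extremal dependence).** *Fix $d$ and $h$.*

*(i) For every $n$, every sequential split and all real $u,v$,*
$$\mathbb P_0(x>u,\ \tilde x>v)\ge\mathbb P(R>u,\ \tilde R>v).$$

*(ii) For the bisector split under $\mathbb P_0$, the pair $(x,\tilde x)$ converges in law to $(R,\tilde R)$ as $n\to\infty$.*

## 3 Power Analysis

### 3.1 The power envelope

**Assumption 3.1 (Tilted spherical slab).** The $\theta_j$ are i.i.d. from $(1-\pi)\delta_0+\pi F$, where $0<\pi\le1$ and $F(\mathrm d\theta)=e^{\langle h,\theta\rangle}F_0(\mathrm d\theta)$. The measure $F_0$ is invariant under orthogonal maps and has no mass at zero.

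Every Gaussian slab $N(\theta_0,s^2I_d)$ qualifies, with $h=\theta_0/s^2$. Every spherically symmetric slab qualifies with $h=0$; for $d=1$ this means every symmetric slab.

The likelihood ratio of a non-null feature to a null one is $g(x)$, where
$$g(\|a\|)=\int\cosh\langle\theta,a\rangle\,e^{-\|\theta\|^2/2}\,F_0(\mathrm d\theta).$$
The function $g$ is continuous and increases to infinity. Put $m=1-\pi+\pi g$. The Bayes-optimal statistic of Guo et al. (2026) is then $M^\star=\log\{m(x)/m(\tilde x)\}$. Define
$$\mathcal P=\inf_{\lambda\ge0}\ \frac12\,\mathbb E\Big[g(R_{\max})+\lambda q\,m(R_{\max})-\lambda\,m(R_{\min})\Big]_+.\tag{4}$$
Let TPP be the proportion of non-null features that rule (1) selects when all features use the same split and statistic.

**Theorem 3.1 (Uniform optimality).** *Fix $d$, $q$ and a prior satisfying Assumption 3.1.*

*(i) For every $n$, sequential split and mirror statistic, $\limsup_{p\to\infty}\mathrm{TPP}\le\mathcal P$ almost surely.*

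*(ii) For every $\epsilon>0$ and all large $n$, the bisector split with head start $h$ has a mirror statistic for which $\lim_{p\to\infty}\mathrm{TPP}\ge\mathcal P-\epsilon$ almost surely.*

The statistic in (ii) uses the prior and the level. The split uses only $h$ and needs no backward induction. By Example 2.2, a larger $|h|$ makes the scalar rule fill the second half for longer before it turns to the first. This agrees with the suggestion of Guo et al. (2026) that an informative prior favours the second half.

### 3.2 The probability of a wrong sign

For a signal of unknown sign, define
$$\operatorname{err}(\theta)=\tfrac12\,\mathbb P_\theta(M\le0)+\tfrac12\,\mathbb P_{-\theta}(M\le0).$$
Also define
$$w(a)=e^{-a^2/2}\left[\frac12+\sum_{k\ge1}(-1)^{k-1}\left(\exp\frac{a^2}{2(2k+1)^2}-1\right)\right].\tag{5}$$
The terms of the series decrease in size, so $w(a)\sim e^{-4a^2/9}$ as $a\to\infty$.

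**Theorem 3.2 (The least wrong-sign probability).**

*(i) For all $d,n,\theta$, every sequential split and mirror statistic satisfy $\operatorname{err}(\theta)\ge w(\|\theta\|)$.*

*Now use the bisector split with $h=0$ and statistic (2).*

*(ii) If $d=1$, then $\operatorname{err}(\theta)\to w(|\theta|)$ as $n\to\infty$, for every $\theta$.*

*(iii) For all $d,n,\theta$,*
$$\mathbb P_\theta(M^\circ\le0)\le4\exp\left\{-\frac{\|\theta\|^2}2\left[1-\Big(\frac13+\frac1{\sqrt n}\Big)^2\right]+\sqrt d\,\|\theta\|\right\}.$$

So the optimal efficiency is $8/9$ in every fixed dimension. It is reached without knowing the size of the signal, its direction or the noise level.

For $d=1$ and $\theta=3$, the balanced split gives the wrong sign with probability $0.033$, while $w(3)\approx0.011$. By the Neyman–Pearson lemma, the least value for any null-symmetric statistic is about $0.010$.

**Corollary 3.1 (Rare/Weak signals).** *Fix $d$, $q$, $\vartheta\in(0,1)$ and $r>\vartheta$. Let the $\theta_j$ be i.i.d., nonzero with probability $p^{-\vartheta}$, and of norm $\sqrt{2r\log p}$ when nonzero. Let $\mathrm{FN}$ be the expected number of signals missed by rule (1). If $n\to\infty$ with $p$, the bisector split with $h=0$ and statistic (2) has*
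$$\mathrm{FN}/p^{1-\vartheta}\le p^{-\min\{(\sqrt r-\sqrt\vartheta)^2,\ 8r/9\}+o(1)}.$$
*If $\theta_j$ and $-\theta_j$ have the same law, every sequential split and mirror statistic has $\mathrm{FN}/p^{1-\vartheta}\ge(1-o(1))p^{-8r/9}$.*

The first exponent in the minimum is that of thresholding the unsplit data (Ke et al., 2024).

**Remark 3.1.** Suppose the rows of a linear model with $N(0,1)$ noise come in $n$ batches with a common invertible Gram matrix $G/n$. After rescaling, the batch least-squares estimates of $\beta_j$ follow our scalar model with $\theta=\beta_j/\sqrt{(G^{-1})_{jj}}$. Null symmetry and Theorem 3.2(ii)–(iii) therefore hold whatever the other coefficients are. FDR control for correlated estimates needs a further dependence condition, as in Dai et al. (2023).

## 4 The Limits of Optional Stopping

### 4.1 The oracle prior

The default reward of ADMS–Snell is $\mathbb E\,\sigma(|M^\star|)$, where $\sigma$ is the sigmoid function.

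**Proposition 4.1 (A strict gap).** *For all $d,n,\theta$, every stopping split and mirror statistic satisfy*
$$\operatorname{err}(\theta)\ge w(\|\theta\|)+\frac{\|\theta\|^2}{120}\,e^{-\|\theta\|^2/2}.$$
*Moreover, let $d=1$ and fix a prior satisfying Assumption 3.1 with $h=0$. For all large $n$, the bisector split has a strictly larger default reward than every stopping split.*

Here the stopping rule may use the true prior, while the bisector split uses no prior at all.

### 4.2 Uncertain signal size

**Theorem 4.1 (What a prior is worth to a stopping rule).** *Let $d=1$, $K\ge1$ and $b\ge1$, and put*
$$c_K=\frac12+\frac1{2(K+1)}.$$

*(i) There is a constant $C_K$ such that, for every $n$, stopping split and mirror statistic,*
$$\operatorname{err}(\theta)\ge\exp\{-c_K\theta^2/2-C_K\theta\}$$
*holds for at least one $\theta\in\{b,Kb\}$.*

*(ii) Stop at the first $i$ with $|X_i|\ge Kb\{1/4-(1-c_K)i/n\}$, and let $M$ be the product of the sums of the two halves. Then, for all $\theta\in[b,Kb]$,*
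$$\operatorname{err}(\theta)\le(2+\theta^2/2)\exp\{-(c_K-1/n)\theta^2/2\}.$$

Exact knowledge of the size gives efficiency $3/4$. As $K\to\infty$, the guaranteed efficiency falls to that of the balanced split.

### 4.3 Unknown direction

For vector means, no rule that assigns whole observations improves on the efficiency of the balanced split. This is why Algorithm 1 divides observations into components.

**Proposition 4.2.** *Let $d\ge2$, and let $\theta,\theta'$ be orthogonal vectors of equal norm. For every $n$, row split and mirror statistic,*
$$\tfrac12\,\mathbb P_\theta(M\le0)+\tfrac12\,\mathbb P_{\theta'}(M\le0)\ge\bar\Phi(\|\theta\|/\sqrt2).$$
*The balanced split with statistic (2) and $h=0$ has efficiency $1/2$ in every fixed dimension.*

In high dimensions, a balanced split is known to cost a factor $\sqrt2$ in the standardized signal (Kim and Ramdas, 2024). Stopping does not reduce this cost, but the bisector split removes it.

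**Proposition 4.3.** *Fix $\delta>0$ and let $n,d\to\infty$. Let $\theta\sim N(0,s^2I_d)$ with $s^2=\delta\sqrt{2/d}$.*

*(i) Every sequence of stopping splits and mirror statistics has $\liminf\mathbb P(M\le0)\ge\bar\Phi(\delta/\sqrt2)$.*

*(ii) The bisector split with $h=0$ has $\mathbb P(M^\circ\le0)\to\bar\Phi(\delta)$. No null-symmetric statistic, whether based on splitting or not, has a smaller limit.*

## 5 Discussion

The Snell envelope gives the best stopping time for a chosen reward, but null symmetry does not require the split to be a stopping time. Once the rule may watch the masked second half, the optimal split is explicit under Assumption 3.1, and it is the same at every FDR level.

The results have three limits. First, the lower bounds concern mirrors that negate the second half. If the null law is known exactly, one can instead reflect a $p$-value about $1/2$, which has efficiency one but is not a data split. Second, the bounds hold for every $n$, whereas attainment is proved as $n\to\infty$, with the prior of $\theta=\sqrt n\,\mu$ held fixed in Theorem 3.1. Third, we do not know the exact envelope outside Assumption 3.1. One such case is the two-sided Gaussian mixture of Guo et al. (2026) with $d\ge2$, to which Theorem 3.2(i) and (iii) still apply.

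## A Proofs

### A.1 Proof for Proposition 2.1

Let $\iota(U,y)=(U,\tilde y)$, and run the split on $\tilde y$. Suppose its first $i-1$ projections are those of the original run. Then the first half is unchanged and the second half is negated, so $\Pi_i$ is also unchanged. By induction all the projections agree, and $\iota$ is an involution.

The matrix $I-2\Pi_i$ is orthogonal and is determined by the past. So under the null, the conditional law of $\tilde y_i$ given the past is the law of $y_i$. For row splits this needs only symmetry about zero. Hence $\iota$ preserves the null law, and $M$ is symmetric.

By independence of the features, the signs of the nonzero null statistics are independent fair coins, given all the magnitudes and the non-null statistics. Barber and Candès (2015, Theorems 2 and 3) prove that this property implies $\mathrm{FDR}\le q$ for rule (1). ∎

We use the following facts throughout. The map $\iota$ preserves $\mathbb P_0$, exchanges $X$ and $\tilde X$, and negates $M$. The density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is $\exp\{\langle\theta,X\rangle-\|\theta\|^2/2\}$.

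### A.2 Proof for Theorem 2.1

Fix $N$, and let $y\sim N(0,I_d/N)$ have first coordinate $z$. Over a time step $1/N$, the squared norm of a $d$-dimensional Brownian motion moves from $Q$ to a variable distributed as
$$Q+2\sqrt Q\,z+\|y\|^2.$$
Let $T(Q,\cdot)$ be the quantile function of this law. It is nondecreasing in $Q$, because noncentral chi-squared laws increase stochastically with the noncentrality.

Consider two Markov chains for a pair $(Q,\tilde Q)$, both started at $(\|h\|^2,\|h\|^2)$.

- The *reflection chain* moves to $\big(Q+2\sqrt Q\,z+\|y\|^2,\ \tilde Q-2\sqrt{\tilde Q}\,z+\|y\|^2\big)$.
- The *quantile chain* moves to $\big(T(Q,V),\ T(\tilde Q,1-V)\big)$, with $V$ uniform on $(0,1)$.

**Lemma A.1.** *For either chain, the state after $N$ steps converges in law to $(R^2,\tilde R^2)$.*

*Proof.* We use the diffusion approximation theorem (Stroock and Varadhan, 1979, Theorem 11.2.3; Durrett, 1996, Chapter 8). Suppose the increments $\Delta$ of a sequence of chains with a common starting point satisfy
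$$N\,\mathbb E\Delta\to b,\qquad N\operatorname{Cov}(\Delta)\to a,\qquad N\,\mathbb E\|\Delta\|^4\to0,$$
uniformly on bounded sets of states. Suppose also that $a$ and $b$ are continuous and that their martingale problem is well posed. Then the chains, run at $N$ steps per unit time, converge in law to its solution.

Each equation in (3), with positive parts under the square roots, has a pathwise unique strong solution by the Yamada–Watanabe theorem (Revuz and Yor, 1999, Chapters IX and XI). The same is then true of the pair, so its martingale problem is well posed.

In both chains, the increment of $Q$ has mean $d/N$ and variance $4Q/N+2d/N^2$. Its fourth moment is $O(N^{-2})$ on bounded sets. The same holds for $\tilde Q$. In the reflection chain, the covariance of the two increments is
$$-4\sqrt{Q\tilde Q}/N+2d/N^2.$$
In the quantile chain it is no larger, since oppositely ordered variables have the least covariance for given marginals. By Cauchy–Schwarz it is at least
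$$-N^{-1}\sqrt{(4Q+2d/N)(4\tilde Q+2d/N)}.$$
In both chains, $N$ times the covariance therefore tends to $-4\sqrt{Q\tilde Q}$, uniformly on bounded sets. These limits are the coefficients of (3). ∎

**Lemma A.2.** *Let $X(t)$ and $\tilde X(t)$ be $d$-dimensional standard Brownian motions with respect to the same filtration $(\mathcal F_t)$. Then, for all $u,v$,*
$$\mathbb P\big(\|h+X(1)\|>u,\ \|h+\tilde X(1)\|>v\big)\ge\mathbb P(R>u,\ \tilde R>v).$$

*Proof.* Let $\mathcal C$ be the class of mixtures of functions $1_I(Q)1_J(\tilde Q)$, where $I$ and $J$ are upper sets of $[0,\infty)$. Let
$$\mathcal Kf(Q,\tilde Q)=\int_0^1f\big(T(Q,s),\,T(\tilde Q,1-s)\big)\,\mathrm ds$$
be the transition operator of the quantile chain. Since $T$ is nondecreasing in its first argument, $\mathcal K$ maps $\mathcal C$ into itself.

Any two variables satisfy
$$\mathbb P(\xi\in I,\ \xi'\in J)\ge\{\mathbb P(\xi\in I)+\mathbb P(\xi'\in J)-1\}_+,$$
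with equality when they are oppositely ordered. Let $(Q_k,\tilde Q_k)$ be the squared norms of $h+X$ and $h+\tilde X$ at time $k/N$. Given $\mathcal F_{k/N}$, the next two squared norms have quantile functions $T(Q_k,\cdot)$ and $T(\tilde Q_k,\cdot)$. Hence, for $f\in\mathcal C$,
$$\mathbb E[f(Q_{k+1},\tilde Q_{k+1})\mid\mathcal F_{k/N}]\ge\mathcal Kf(Q_k,\tilde Q_k).$$
Iterating gives $\mathbb Ef(Q_N,\tilde Q_N)\ge\mathcal K^Nf(\|h\|^2,\|h\|^2)$.

Take $f=1\{\sqrt Q>u,\ \sqrt{\tilde Q}>v\}$ and let $N\to\infty$. The claim follows from Lemma A.1, since $R$ and $\tilde R$ have no atoms. ∎

For part (i), realize $y_i$ as the increment of a Brownian motion $X(t)$ over $((i-1)/n,i/n]$, and put $U$ in $\mathcal F_0$. On that interval let $\mathrm d\tilde X=(I-2\Pi_i)\,\mathrm dX$. Then $\tilde X(t)$ is a Brownian motion in the same filtration, and Lemma A.2 applies.

For part (ii), the projection in Algorithm 1 satisfies $\Pi_i\tilde e=(e+\tilde e)/2$. Thus $(I-2\Pi_i)\tilde e=-e$. With $z_i=\langle e,y_i\rangle$, we get $\langle\tilde e,\tilde y_i\rangle=-z_i$. The norms $x_i=\|h+X_i\|$ and $\tilde x_i=\|h+\tilde X_i\|$ therefore satisfy
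$$x_i^2=x_{i-1}^2+2x_{i-1}z_i+\|y_i\|^2,\qquad\tilde x_i^2=\tilde x_{i-1}^2-2\tilde x_{i-1}z_i+\|y_i\|^2.\tag{A.1}$$
Under $\mathbb P_0$ this is the reflection chain with $N=n$, and Lemma A.1 applies. ∎

### A.3 Proof for Theorem 3.1

Put $H_\lambda(s,t)=g(s)+\lambda qm(s)-\lambda m(t)$. For a given split define
$$J(\lambda)=\tfrac12\,\mathbb E_0[H_\lambda(x_{\max},x_{\min})]_+.$$
Let $J^*(\lambda)$ be the same quantity for $(R_{\max},R_{\min})$, so that $\mathcal P=\inf_\lambda J^*(\lambda)$.

**Step 1: $J\le J^*$.** Write $O(u,v)=\mathbb P_0(x>u,\tilde x>v)$. Then
$$\mathbb P_0(x_{\max}>u,\ x_{\min}\le v)=\begin{cases}2\mathbb P_0(x>u)-O(u,v)-O(v,u),&v\le u,\\2\mathbb P_0(x>u)-O(u,u)-O(v,v),&v>u.\end{cases}$$
By Theorem 2.1(i), this is at most $\mathbb P(R_{\max}>u,\ R_{\min}\le v)$. Next,
$$[H_\lambda(s,t)]_+=\int_0^\infty1\{g(s)+\lambda qm(s)>a,\ \lambda m(t)\le a\}\,\mathrm da.$$
Since $g$ and $m$ are continuous and increasing, each event in the integral has the form $\{s>u,\ t\le v\}$, possibly with infinite $u$ or $v$. Integration gives $J\le J^*$.

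**Step 2: part (i).** Fix $u\ge0$ and let $\phi=1\{M>u\}$. Then
$$\mathbb P(M>u\mid\theta\ne0)=\mathbb E_0[g(x)\phi],\quad\mathbb P(M>u)=\mathbb E_0[m(x)\phi],\quad\mathbb P(M<-u)=\mathbb E_0[m(\tilde x)\phi].$$
We have $H_\lambda(x,\tilde x)\le[H_\lambda(x_{\max},x_{\min})]_+$, and the right side is invariant under $\iota$. Also $\phi+\phi\circ\iota\le1$. Therefore
$$\mathbb P(M>u\mid\theta\ne0)+\lambda\{q\,\mathbb P(M>u)-\mathbb P(M<-u)\}\le J(\lambda)\le J^*(\lambda).\tag{A.2}$$

By the Glivenko–Cantelli theorem, the empirical versions of the three probabilities converge almost surely, uniformly in $u$. If $\hat u<\infty$, rule (1) then shows that the term in braces, evaluated at $u=\hat u$, is at least $-o(1)$. If $\hat u=\infty$, nothing is selected. So $\limsup\mathrm{TPP}\le J^*(\lambda)$ for every $\lambda$.

**Step 3: the best statistic for the bisector split.** Let $n\ge2$. By (A.1), $x\ne\tilde x$ almost surely. Write $J_n$ for $J$, and put $k_n=qm(x_{\max})-m(x_{\min})$. The law of $g(x)$, which is also that of $g(\tilde x)$, is integrable and does not depend on $n$. Theorem 2.1(ii) and uniform integrability give
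$$J_n(\lambda)\to J^*(\lambda),\qquad\mathbb E_0[k_n]_+\to\kappa:=\mathbb E[qm(R_{\max})-m(R_{\min})]_+.$$
Apply Lemma A.2 to two independent Brownian motions. It gives
$$\mathbb P(R>u,\ \tilde R\le1)\ge\mathbb P(R>u)\,\mathbb P(\tilde R\le1)>0$$
for every $u$. Since $m$ is unbounded, $\kappa>0$.

For a measurable function $\psi=\psi(x_{\max},x_{\min})\in[0,1]$ and a uniform seed $U$, let
$$M=\operatorname{sgn}(x-\tilde x)\,1\{U<\psi\}.$$
This is a mirror statistic, with
$$\alpha:=\mathbb P(M>0\mid\theta\ne0)=\tfrac12\mathbb E_0[g(x_{\max})\psi],\qquad\gamma:=q\,\mathbb P(M>0)-\mathbb P(M<0)=\tfrac12\mathbb E_0[k_n\psi].$$
If $\gamma>0$, the strong law shows that $\hat u=0$ for all large $p$ and that $\mathrm{TPP}\to\alpha$.

The attainable pairs $(\alpha,\gamma)$ form a bounded convex set. For large $n$ it contains a point with $\gamma>0$, because $\kappa>0$. Lagrange duality gives
$$\sup\{\alpha:\gamma>0\}=\inf_{\lambda\ge0}\ \sup_\psi\,(\alpha+\lambda\gamma)=\inf_{\lambda\ge0}J_n(\lambda).$$
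The functions $J_n$ are uniformly Lipschitz, and $J_n(\lambda)\ge\lambda\kappa/4$ for large $n$. Pointwise convergence therefore implies $\inf J_n\to\inf J^*=\mathcal P$. This proves (ii). ∎

### A.4 Proof for Theorem 3.2

**The scalar limit.** Take $d=1$ and $h=0$ in (3), and call the resulting minimum $D^*$. By Itô's formula, the solutions are the squares of $W(t)-\min_{s\le t}W(s)$ and $\max_{s\le t}W(s)-W(t)$. Reversing time gives
$$D^*\overset{\mathrm{law}}=\min\Big\{\max_{[0,1]}W,\ -\min_{[0,1]}W\Big\}.$$
For $u>0$, the reflection principle gives
$$\mathbb P(\max W>u)=2\bar\Phi(u),\qquad\mathbb P(\max|W|>u)=4\sum_{k\ge0}(-1)^k\bar\Phi((2k+1)u).$$
By inclusion–exclusion,
$$\mathbb P(D^*>u)=4\sum_{k\ge1}(-1)^{k-1}\bar\Phi((2k+1)u).$$
For a standard normal $Z$,
$$\int_0^\infty a\sinh(au)\,2\bar\Phi(ju)\,\mathrm du=\mathbb E\cosh(aZ/j)-1=e^{a^2/(2j^2)}-1.$$
These integrals are summable in $j$, so we may integrate term by term. This gives
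$$\tfrac12e^{-a^2/2}\,\mathbb E\cosh(aD^*)=w(a).\tag{A.3}$$
Keeping only the first term of the alternating series also gives
$$\mathbb Ee^{aD^*}\le2\,\mathbb E\cosh(aD^*)\le4e^{a^2/18}.\tag{A.4}$$

**Parts (i) and (ii).** Write $\theta=a\nu$, with $a\ge0$ and $\nu$ a unit vector. Let
$$D=|\langle\nu,X\rangle|\wedge|\langle\nu,\tilde X\rangle|.$$
Applying $\iota$ gives
$$e^{a^2/2}\operatorname{err}(\theta)=\mathbb E_0[\cosh\langle\theta,X\rangle;\ M\le0]=\mathbb E_0[\cosh\langle\theta,\tilde X\rangle;\ M\ge0].$$
Averaging the two expressions yields
$$\operatorname{err}(\theta)\ge\tfrac12e^{-a^2/2}\,\mathbb E_0\cosh(aD).\tag{A.5}$$
The projections of $X(t)$ and $\tilde X(t)$ on $\nu$ are scalar Brownian motions in one filtration. By Lemma A.2, $D$ is stochastically at least $D^*$. With (A.3), this proves (i).

For the scalar bisector split with $M=M^\circ$ and $n\ge2$, inequality (A.5) is an equality. Theorem 2.1(ii) then proves (ii), because $\cosh(aD)\le\cosh(aX)$ gives uniform integrability.

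**Part (iii).** Work under $\mathbb P_0$, where the $z_i$ in (A.1) are i.i.d. $N(0,1/n)$. Define
$$l_0=0,\qquad l_i=(l_{i-1}+z_i)_+,\qquad s_i^2=\sum_{k\le i}\|y_k\|^2.$$
We claim that $x_i\le l_i+s_i$. By (A.1),
$$x_i^2=(x_{i-1}+z_i)^2+\|y_i\|^2-z_i^2.$$
If $x_{i-1}+z_i<0$, then $|x_{i-1}+z_i|\le|z_i|$, so $x_i\le\|y_i\|\le s_i$. Otherwise induction gives $0\le x_{i-1}+z_i\le l_i+s_{i-1}$, and hence
$$x_i^2\le(l_i+s_{i-1})^2+\|y_i\|^2\le(l_i+s_i)^2.$$
In the same way $\tilde x_i\le\tilde l_i+s_i$, where $\tilde l_i$ is built from the $-z_i$.

Now $l_n$ is the maximum of $\sum_{i>k}z_i$ over $0\le k\le n$, and $\tilde l_n$ is minus its minimum. Embedding these sums in a Brownian motion shows that $l_n\wedge\tilde l_n$ is stochastically at most $D^*$.

The variable $s_n$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector, and its mean is at most $\sqrt d$. Gaussian concentration gives $\mathbb E_0e^{ts_n}\le e^{t\sqrt d+t^2/(2n)}$ for $t\ge0$. Apply Hölder's inequality with exponents $1+3/\sqrt n$ and $1+\sqrt n/3$, and use (A.4):
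$$\mathbb E_0e^{ax_{\min}}\le\mathbb E_0\big[e^{a(l_n\wedge\tilde l_n)}e^{as_n}\big]\le4\exp\left\{\frac{a^2}2\Big(\frac13+\frac1{\sqrt n}\Big)^2+a\sqrt d\right\}.$$
On $\{M^\circ\le0\}$ we have $\langle\theta,X\rangle\le ax=ax_{\min}$. Thus $\mathbb P_\theta(M^\circ\le0)\le e^{-a^2/2}\,\mathbb E_0e^{ax_{\min}}$, which proves (iii). ∎

### A.5 Proof for Corollary 3.1

The lower bound follows from Theorem 3.2(i), since a feature with $M\le0$ is never selected.

For the upper bound, fix $\vartheta'\in(\vartheta,r)$ and put $u=\sqrt{2\vartheta'\log p}$. A null feature has $|M^\circ|>u$ with probability at most $2\mathbb P(\chi^2_d>u^2)=o(p^{-\vartheta})$. For a signal, $M^\circ\le u$ implies $M^\circ\le0$ or $\|X\|\le u$. By Theorem 3.2(iii), this has probability at most
$$\eta_p=p^{-8r/9+o(1)}+p^{-(\sqrt r-\sqrt{\vartheta'})^2}.$$
So $\#\{j:M_j^\circ<-u\}$ is binomial with mean $o(p^{1-\vartheta})$, and $\#\{j:M_j^\circ>u\}$ is binomial with mean at least $(1-o(1))p^{1-\vartheta}$. By Chernoff's bounds, $\mathbb P(\hat u>u)\le2\exp(-cp^{1-\vartheta})$ for some $c>0$ and all large $p$. Hence
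$$\mathrm{FN}\le p^{1-\vartheta}\eta_p+2p\exp(-cp^{1-\vartheta}).$$
Let $\vartheta'\downarrow\vartheta$. ∎

### A.6 Proof for Proposition 4.1

From now on, $\tau\in\{0,1/n,\dots,1\}$ is the fraction of the sample in the first half of a stopping split. It is a stopping time for the filtration $(\mathcal F_t)$ of Section A.2.

Let $A=\langle\nu,X(\tau)\rangle$ and $B=\langle\nu,X(1)-X(\tau)\rangle$, so that $D=\big||A|-|B|\big|$. Under $\mathbb P_0$ we have $\mathbb E_0A^2=\mathbb E_0\tau$, and $B\sim N(0,1-\tau)$ given $\mathcal F_\tau$. Thus $\mathbb E_0(A^2+B^2)=1$, and
$$2\,\mathbb E_0|AB|=2\sqrt{2/\pi}\ \mathbb E_0\big[|A|\sqrt{1-\tau}\big]\le\sqrt{2/\pi}\ \mathbb E_0[A^2+1-\tau]=\sqrt{2/\pi}.$$
In this display $\pi$ is the circle constant. It follows that $\mathbb E_0D^2>0.2021$. On the other hand, the tail formula for $D^*$ gives
$$\mathbb E(D^*)^2=2\sum_{k\ge1}\frac{(-1)^{k-1}}{(2k+1)^2}=2(1-\mathsf G)<0.1681,$$
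where $\mathsf G=0.91596\ldots$ is Catalan's constant.

The function $t\mapsto\cosh(at)-a^2t^2/2$ is nondecreasing on $[0,\infty)$, and $D$ is stochastically at least $D^*$. Hence
$$\mathbb E_0\cosh(aD)\ge\mathbb E\cosh(aD^*)+0.017a^2.\tag{A.6}$$
With (A.3) and (A.5), this proves the first claim.

For the second claim, invariance under $\iota$ gives, for any sequential split,
$$\mathbb E\,\sigma(|M^\star|)=\mathbb E_0\left[\frac{m(x)\,m(x_{\max})}{m(x)+m(\tilde x)}\right]=\tfrac12\,\mathbb E_0m(x_{\max})=1-\tfrac12\,\mathbb E_0m(x_{\min}).$$
When $d=1$ and $h=0$, the reward is therefore a strictly decreasing function of
$$\int\tfrac12e^{-\theta^2/2}\,\mathbb E_0\cosh(\theta D)\,F(\mathrm d\theta).$$
For the bisector split, this tends to $\int w(|\theta|)\,F(\mathrm d\theta)$ by bounded convergence. By (A.6), every stopping split exceeds that limit by a positive amount that does not depend on $n$. ∎

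### A.7 Proof for Theorem 4.1

Write $c=c_K$, so that $1-c=K/(2K+2)$.

**Part (i).** For $\theta>0$, put $L_t^\pm=\exp\{\pm\theta X(t)-\theta^2t/2\}$ and $\rho_\pm=\mathbb P_{\pm\theta}(M\le0\mid\mathcal F_\tau)$. Then
$$2\operatorname{err}(\theta)=\mathbb E_0[L^+_\tau\rho_++L^-_\tau\rho_-].$$
Negating the second half exchanges its laws under $\pm\theta$ and negates $M$. So $\rho_++\rho_-\ge1$. Also $\mathbb P_0(M>0\mid\mathcal F_\tau)\le1/2$, so the Neyman–Pearson lemma gives $\rho_+\ge\bar\Phi(\theta\sqrt{1-\tau})$.

Under $\mathbb P_0$, the process $L^+$ is a martingale and $L^+\wedge L^-$ is a supermartingale. For every $t\in(0,1)$, optional sampling gives
$$2\operatorname{err}(\theta)\ge\mathbb E_0\big[e^{-\theta|X(t)|-\theta^2t/2};\ \tau\le t\big],\tag{A.7}$$
$$2\operatorname{err}(\theta)\ge\bar\Phi(\theta\sqrt{1-t})\ \mathbb E_0\big[e^{\theta X(t)-\theta^2t/2};\ \tau>t\big].\tag{A.8}$$

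Choose
$$v=\frac K{K+1},\qquad t=\frac{K+1}{2(K+2)},\qquad E=\{vbt\le X(t)\le vbt+1\}.$$
Then $\mathbb P_0(E)\ge\exp\{-v^2b^2t/2-O(b)\}$, where the constants in $O(b)$ depend only on $K$.

Suppose $\{\tau\le t\}$ contains at least half of the $\mathbb P_0$-mass of $E$. Then (A.7) gives
$$\operatorname{err}(Kb)\ge\exp\{-b^2t(K+v)^2/2-O(b)\}.$$
Otherwise (A.8) gives
$$\operatorname{err}(b)\ge\exp\{-b^2[1-t+t(1-v)^2]/2-O(b)\}.$$
Substitution shows that $t(K+v)^2=cK^2$ and $1-t+t(1-v)^2=c$. This proves (i).

**Part (ii).** Put $\ell(t)=1/4-(1-c)t$. Since $\ell(1)\le0$, the rule stops by time one. By symmetry it suffices to work under $\mathbb P_\theta$, where $X(t)=\theta t+W(t)$. We have
$$\operatorname{err}(\theta)\le\mathbb P_\theta(X(\tau)\le0)+\mathbb E_\theta e^{-\theta^2(1-\tau)/2}.$$

Suppose $X(\tau)\le0$. Then $X(\tau)\le-\theta\ell(\tau)$. This is immediate if $\ell(\tau)<0$, and it follows from $\theta\le Kb$ otherwise. So $W$ reaches the line $-\theta(1/4+ct)$, which has probability at most $e^{-c\theta^2/2}$.

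Now let $t>1-c$ be a grid point. The event $\{\tau>t\}$ requires $\ell(t)>0$ and $X(t)<K\theta\ell(t)$. By the arithmetic–geometric mean inequality,
$$t-K\ell(t)=\frac12\left[\frac t{K+1}+(K+1)(t-1+c)\right]\ge\sqrt{t(t-1+c)}.$$
Hence $\mathbb P_\theta(\tau>t)\le e^{-\theta^2(t-1+c)/2}$. This bound is trivial for $t\le1-c$. Rounding down to the grid extends it to all $t\in[0,1]$, with $c-1/n$ in place of $c$. Therefore
$$\mathbb E_\theta e^{-\theta^2(1-\tau)/2}=e^{-\theta^2/2}+\frac{\theta^2}2\int_0^1e^{-\theta^2(1-t)/2}\,\mathbb P_\theta(\tau>t)\,\mathrm dt\le\Big(1+\frac{\theta^2}2\Big)e^{-(c-1/n)\theta^2/2}.$$
Adding the two bounds proves (ii). ∎

### A.8 Proof for Proposition 4.2

Write $\tilde y_i=\varepsilon_iy_i$, where $\varepsilon_i\in\{\pm1\}$ is determined by the past. Let $\mathbb Q$ be the image of $\mathbb P_{\theta'}$ under $\iota$. Then $\mathbb P_{\theta'}(M\le0)=\mathbb Q(M\ge0)$. Under $\mathbb Q$, the observation $y_i$ is conditionally $N(\varepsilon_i\theta'/n,I_d/n)$. The log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb Q$ is
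$$\Lambda=\sum_i\langle\theta-\varepsilon_i\theta',\,y_i\rangle.$$
By orthogonality, each term is conditionally normal with variance $2\|\theta\|^2/n$, whichever sign is chosen. Its mean is $\|\theta\|^2/n$ under $\mathbb P_\theta$ and $-\|\theta\|^2/n$ under $\mathbb Q$. So $\Lambda\sim N(\pm\|\theta\|^2,2\|\theta\|^2)$ under the two laws. The Neyman–Pearson lemma gives
$$\mathbb P_\theta(M\le0)+\mathbb Q(M\ge0)\ge\mathbb P_\theta(\Lambda\le0)+\mathbb Q(\Lambda>0)=2\bar\Phi(\|\theta\|/\sqrt2).$$

For the balanced split, $X=\theta+Z$ and $\tilde X=Z'$, with $Z,Z'$ independent standard normal vectors. The event $\|X\|\le\|\tilde X\|$ implies $\|Z\|+\|Z'\|\ge\|\theta\|$. So its probability is at most $\mathbb P(\chi^2_{2d}\ge\|\theta\|^2/2)$. Conversely, the Neyman–Pearson lemma applied to the second half bounds it below by $\bar\Phi(\|\theta\|/\sqrt2)$. Both bounds have efficiency $1/2$. ∎

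### A.9 Proof for Proposition 4.3

The likelihood ratio of the mixture to the null has second moment $(1-s^4)^{-d/2}$, which tends to $e^{\delta^2}$. So events whose null probability tends to zero also have mixture probability tending to zero.

**Part (i).** Given $\mathcal F_\tau$, the posterior of $\theta$ is $N(\kappa X(\tau),\kappa I_d)$, with $\kappa=s^2/(1+s^2\tau)\le s^2$. The sum of the second half is then normal with mean $(1-\tau)\kappa X(\tau)$ and covariance $\{1-\tau+(1-\tau)^2\kappa\}I_d$. This sum is sufficient for testing the conditional law of the second half against its negation. Since $M$ is odd in the second half, the Neyman–Pearson lemma gives
$$\mathbb P(M\le0\mid\mathcal F_\tau)\ge\bar\Phi\big(s^2\|X(\tau)\|\sqrt{1-\tau}\big).$$
Under the null, Doob's inequality gives $\sup_t\big|\|X(t)\|^2-dt\big|=o_P(d)$. The same therefore holds under the mixture. The argument of $\bar\Phi$ is then
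$$\delta\sqrt{2\tau(1-\tau)}+o_P(1)\le\delta/\sqrt2+o_P(1),$$
which proves (i).

**Part (ii).** By (A.1),
$$x^2+\tilde x^2-2d=\sum_i\Big[2(x_{i-1}-\tilde x_{i-1})z_i+2\big(\|y_i\|^2-d/n\big)\Big].$$
Under the null this is a sum of martingale differences, and the two parts of each term are uncorrelated. The variables $x_i$ and $\tilde x_i$ have the same mean. Each has variance at most one, by the Gaussian Poincaré inequality. Hence $\mathbb E_0(x_i-\tilde x_i)^2\le4$, and the sum has variance at most $16+8d/n=o(d)$. It follows that
$$x^2-\tilde x^2=2(x^2-d)+o_P(\sqrt d)$$
under the null, and therefore under the mixture.

Under the mixture $x^2\sim(1+s^2)\chi^2_d$, so $(x^2-d)/\sqrt{2d}$ tends in law to $N(\delta,1)$. Thus $\mathbb P(M^\circ\le0)\to\bar\Phi(\delta)$.

Finally, for any null-symmetric statistic, $\{M>0\}$ is a test of level $1/2$. The most powerful such test rejects when $x^2$ exceeds the median of $\chi^2_d$, which is $d+o(\sqrt d)$. Its miss probability also tends to $\bar\Phi(\delta)$. ∎
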